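\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sfs}{\mathsf s}
\newcommand{\ii}{\mathrm i}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Cutting Copies out of One Path of a Fractional SDE]{On the Cost of Cutting Copies out of One Path of a Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Fractional Brownian motion; Copies based estimators; Stopping times; Lower bounds}

\begin{abstract}
Marie's drift estimators require $N$ copies on $[0,T]$ of the solution of $dX_t=\theta_0b(X_t)dt+\sigma dB_t$, $X_0=x_0$. For a Brownian noise and a dissipative drift, he obtains them by cutting one long path at stopping times. We determine how far this extends to a fractional noise of Hurst index $H\neq1/2$, for a $C^1$, Lipschitz and dissipative drift. No positive stopping time yields an exact copy. For $N$ non-overlapping windows starting at stopping times to be within $N^{-1/2}$ of pairwise independent copies, the path must have length at least $\exp(c(\log N)^{2H+2})$. The exponent $2H+2$ is attained by an explicit drift. If $b(x)+\beta x$ is bounded, as in the Ornstein--Uhlenbeck model, the critical length $L_N$ satisfies $\log\log L_N\sim\frac32(2\theta_0\beta T/\pi^2)^{1/3}(\log N)^{2/3}$ for every $H\ne1/2$. The lower bounds hold even for randomized rules that know $\theta_0$, and the matching rules are of this kind.
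\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec_intro}
Let $X=(X_t)_{t\ge0}$ be the solution of
\begin{equation}\label{sde}
X_t=x_0+\theta_0\int_0^tb(X_s)ds+\sigma B_t,
\end{equation}
where $B$ is a fractional Brownian motion of Hurst index $H\in(0,1)$, $x_0\in\R$, $\sigma\ne0$ and $\theta_0>0$. We always assume that $b\in C^1(\R)$ is Lipschitz and dissipative:
\begin{equation}\label{diss}
0<c_-\le-\theta_0b'(x)\le c_+<\infty\ ;\ \forall x\in\R.
\end{equation}
A horizon $T>0$ is fixed, and a \emph{copy} is a process with the law of $X_{|[0,T]}$.

Marie \cite{M23} estimates $\theta_0$ from $N$ copies. If $\mathcal R_N$ is the set of ordered pairs of distinct dependent copies, his quadratic risk bounds are of order
\begin{equation}\label{rate}
\mathfrak r_N:=\frac1N\left(1+\frac{|\mathcal R_N|}N\right)
\end{equation}
(see \cite{M23}, Proposition 2.4 for $H=1/2$, and Proposition 3.9 for $H>1/2$ under a condition on $T$). For $H=1/2$, these bounds also apply to a single long observation. Indeed, Remark 2.3 of \cite{M23} cuts independent copies out of $X$ at returns to $x_0$. The cycles have finite mean, so a path of length $L$ gives $\mathfrak r_N$ of order $1/L$.

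For $H\ne1/2$, which is the main subject of \cite{M23}, this link between the two observation schemes is missing. Amorino, Coutin \& Marie \cite{ACM25}, Section 1, note that the Brownian construction is lost because the increments of $B$ are dependent. They propose to study well-separated windows of the stationary solution instead. Marie \cite{M25}, Section 3.2, obtains correlated copies from such windows when $X$ is a deterministic periodic function plus $B$. These works do not decide whether some other choice of stopping times could provide the copies required in \cite{M23}, at least approximately. This is the question addressed here.

We allow every rule which does not look into the future. Put $\alpha:=H+1/2$ and write, as in Mandelbrot \& Van Ness \cite{MVN68},
\begin{equation}\label{mvn}
B_t=\mathfrak c_H\int_\R\big[(t-v)_+^{\alpha-1}-(-v)_+^{\alpha-1}\big]dW_v\ ;\ t\in\R.
\end{equation}
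Let $(\mathcal F_t)_{t\ge0}$ be any filtration for which $W_{|\R_+}$ is a Brownian motion and $W_{|\R_-}$ is $\mathcal F_0$-measurable. A \emph{cutting rule} is a family of finite stopping times $\tau_1,\dots,\tau_N$ with $\tau_{i+1}\ge\tau_i+T$, and its \emph{windows} are $X^i:=(X_{\tau_i+t})_{t\in[0,T]}$. A rule may use $\theta_0$, the whole past of the noise, and independent randomization. Fix $a\ge1/2$ and set
\[
\mathfrak p_N(L):=\sup\PP\Big(\tau_N\le L,\ \max_{i\le N}\|X^i-\widetilde X^i\|_\infty\le N^{-a}\Big),
\qquad L_N:=\inf\{L:\mathfrak p_N(L)\ge1/2\}.
\]
The supremum is over all cutting rules and all pairwise independent copies $\widetilde X^1,\dots,\widetilde X^N$, coupled with $X$ in any way. For $H=1/2$, $L_N$ is of order $N$. For $H\ne1/2$, we prove the following results.
\begin{enumerate}
\item No positive stopping time yields an exact copy (Proposition \ref{no_exact}).
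\item For every drift satisfying \eqref{diss}, $\log L_N\ge c(\log N)^{2H+2}$ for large $N$ (Theorem \ref{general_lower}). An explicit smooth drift attains this order (Theorem \ref{general_upper}).
\item If $b(x)+\beta x$ is bounded for some $\beta>0$, then
\begin{equation}\label{main_formula}
\log\log L_N\sim\Lambda_N:=\frac32\left(\frac{2\theta_0\beta T}{\pi^2}\right)^{1/3}(\log N)^{2/3}
\end{equation}
(Theorem \ref{linear}). The constant does not depend on $H$, $\sigma$, $x_0$ or $a$. The lower bound only needs $b(x)+\beta x$ to be bounded on one side, which covers every convex or concave drift satisfying \eqref{diss}.
\item Dependent copies do not help: the rate \eqref{rate} obtained by cutting a path of length $L$ is slower than every power of $L$ (Corollary \ref{dependent}).
\end{enumerate}
To our knowledge, neither a nontrivial lower bound on $L_N$ nor its finiteness was known. These results concern the production of copies. They do not limit the estimators designed directly for a long path, such as those of Kleptsyna \& Le Breton \cite{KL02}.

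The mechanism is as follows. When $H\ne1/2$, the law of the noise in a window determines the law of its past. The past in turn essentially determines $X_{\tau_i}$, which must be close to $x_0$. So a rule has to wait for an unusual past, which brings $X$ to $x_0$ but leaves almost no trace in the window. Such a past contains fast oscillations, and their rarity gives $L_N$.

We use the prediction formula of Gripenberg \& Norros \cite{GN96} and Nuzman \& Poor \cite{NP00}, and the decomposition of $B$ at a stopping time found in Peyre \cite{P15}. Measuring the influence of the past in a Cameron--Martin norm is an idea of Hairer \cite{H05}. Our change of variable is the one behind Mehler's diagonalization of the kernel $1/(t+s)$ on a half-line (see Yafaev \cite{Y10}). Random times preserving the law of a two-sided Brownian motion are studied by Last, M\"orters \& Thorisson \cite{LMT14}.

Section \ref{sec_basics} deals with the past of the noise. Section \ref{sec_tools} gives a necessary condition and a sufficient condition for cutting copies, which are applied in Sections \ref{sec_general} and \ref{sec_linear}.

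\medskip\noindent
{\bf Notation.} From now on, $H\ne1/2$. The constant $C$ may change from line to line, and never depends on $N$, $L$, $\lambda$ or the rule. The norms of $C([0,T])$ and $\mathbb L^2(\R)$ are $\|.\|_\infty$ and $\|.\|_2$. The Sobolev space of order $\nu$ on $\R$ is $\mathbb H^\nu$, and $\widehat f(\xi):=\int e^{\ii\xi u}f(u)du$.

\section{Basics on the past of the noise}\label{sec_basics}
For $r\ge0$, the past and the future of the noise seen from $r$ are
\[
P_r(s):=B_{r-s}-B_r\ \ (s>0)\qquad\text{and}\qquad B^r(t):=B_{r+t}-B_r\ \ (t\in[0,T]).
\]
Let $\mathcal P$ be the space of measurable functions $p$ on $(0,\infty)$ such that
\[
|p|_\circ:=\sup_{s>0}\frac{|p(s)|}{s^{3H/4}+s^{5H/4}}<\infty.
\]
By the H\"older regularity and the growth of $B$, $\sup_{r\in[0,1]}|P_r|_\circ<\infty$ a.s. Recall the Borell--TIS inequality (\cite{AT07}, Theorem 2.1.1). If a separable centered Gaussian family is a.s. bounded and has variances at most $\varsigma^2$, then its supremum is integrable and exceeds its mean by $x>0$ with probability at most $e^{-x^2/(2\varsigma^2)}$. So $|P_0|_\circ$ has a sub-Gaussian tail and, by stationarity and a union bound,
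\begin{equation}\label{sup_past}
\sup_{r\le L}|P_r|_\circ=O_\PP(\sqrt{\log L})\quad\text{as }L\to\infty.
\end{equation}

We also need Stieltjes' inversion formula. Let $F$ be analytic on $\mathbb C\setminus\R_-$, real on $(0,\infty)$, and $O(|z|^{-\eta})$ at infinity for some $\eta>0$. Assume that $F$ is continuous up to each side of the cut, except at finitely many points $z_0$ where it is $O(|z-z_0|^{\eta-1})$. Cauchy's formula then gives
\begin{equation}\label{stieltjes}
F(t)=-\frac1\pi\int_0^\infty\frac{\operatorname{Im}F(-s+\ii0)}{t+s}ds\ ;\ \forall t>0.
\end{equation}

\subsection{Prediction}
For $p\in\mathcal P$ and $t\in[0,T]$, put
\[
\cG p(t):=\frac{\cos(\pi H)}\pi\int_0^\infty\frac{t^\alpha}{(t+s)s^\alpha}p(s)ds
\qquad\text{and}\qquad V(t):=\mathfrak c_H\int_0^t(t-v)^{\alpha-1}dW_v.
\]
Since $t^\alpha/(t+s)\le C\min(s^{-1},s^{-(1-\alpha)_+})$, the operator $\cG$ is bounded from $\mathcal P$ into $C([0,T])$. By dominated convergence, $r\mapsto\cG P_r$ is a.s. continuous. The next two propositions are known (see \cite{NP00} and \cite{P15}); short proofs are included.

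\begin{proposition}\label{prediction}
For every finite stopping time $\tau$, the process $V^\tau:=B^\tau-\cG P_\tau$ is $\mathcal F_{\tau+T}$-measurable, is independent of $\mathcal F_\tau$, and has the law of $V$.
\end{proposition}
\begin{proof}
For $v>0$, Formula \eqref{stieltjes} with $F(z)=z^{-\alpha}[(z+v)^{\alpha-1}-v^{\alpha-1}]$ reads
\[
(t+v)^{\alpha-1}-v^{\alpha-1}=\frac{\cos(\pi H)}\pi\int_0^\infty\frac{t^\alpha}{(t+s)s^\alpha}\big[(v-s)_+^{\alpha-1}-v^{\alpha-1}\big]ds.
\]
By \eqref{mvn} and the stochastic Fubini theorem, $V^r(t)=\mathfrak c_H\int_0^t(t-v)^{\alpha-1}dW_{r+v}$ for deterministic $r$. This settles the case of a countably valued $\tau$. In general, approximate $\tau$ from above and use the continuity of $r\mapsto V^r$.
\end{proof}

\begin{proposition}\label{lamperti}
The Cameron--Martin space of $U(x):=e^{-Hx}P_0(e^x)$, $x\in\R$, is $\mathbb H^\alpha$, with an equivalent norm.
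\end{proposition}
\begin{proof}
Put $v=-e^y$ in \eqref{mvn}. Then $U$ is the convolution of a white noise with $\mathfrak c_Hk$, where $k(x)=e^{-Hx}[(1-e^x)_+^{\alpha-1}-1]$. By analytic continuation of the Beta integral,
\[
\widehat k(\xi)=\int_0^\infty r^{-H+\ii\xi-1}\big[(1-r)_+^{\alpha-1}-1\big]dr=\frac{\Gamma(\alpha)\Gamma(-H+\ii\xi)}{\Gamma(1/2+\ii\xi)}.
\]
This does not vanish, and its modulus is of order $(1+|\xi|)^{-\alpha}$ by Stirling's formula.
\end{proof}

If $\phi(t)=\mathfrak c_H\int_0^t(t-v)^{\alpha-1}k(v)dv$ on $[0,T]$, put $\|\phi\|_V^2:=\int_0^Tk(v)^2dv$. By the Cameron--Martin theorem for $W$ and Pinsker's inequality, the laws of $V+\phi$ and $V$ satisfy
\begin{equation}\label{shift}
\mathrm{KL}(V+\phi,V)\le\tfrac12\|\phi\|_V^2\qquad\text{and}\qquad d_{\rm TV}(V+\phi,V)\le\tfrac12\|\phi\|_V.
\end{equation}
The same holds with any other horizon in place of $T$. Since
\[
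\int_0^t(t-v)^{\alpha-1}(v+s)^{-\alpha-1}dv=\frac{t^\alpha}{\alpha(t+s)s^\alpha},
\]
Fubini's theorem gives
\begin{equation}\label{trace}
\|\cG p\|_V\le C\sup_{t\in(0,T]}\left|\int_0^\infty(t+s)^{-\alpha-1}p(s)ds\right|.
\end{equation}

\subsection{The stationary solution}
For $p\in\mathcal P$, the equation $-y'(s)=\theta_0b(y(s)+\sigma p(s))$ has a unique locally absolutely continuous solution $y_p$ of subexponential growth on $\R_+$. Indeed, for such functions it is equivalent to
\[
y(s)=\int_s^\infty e^{-c_+(v-s)}\big[c_+y(v)+\theta_0b(y(v)+\sigma p(v))\big]dv,
\]
and the right-hand side is a contraction for the norm $\sup_se^{-\eta s}|y(s)|$ whenever $\eta\in(0,c_-)$. If $p$ is bounded, one may take $\eta=0$, so $y_p$ is bounded.

Put $\Psi(p):=y_p(0)$. Solving the linear equation satisfied by $y_p-y_{\bar p}$, we get
\begin{equation}\label{difference}
\Psi(p)-\Psi(\bar p)=-\sigma\int_0^\infty c(s)e^{-\int_0^sc(v)dv}(p-\bar p)(s)ds,
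\end{equation}
where $c(.)$ depends on $(p,\bar p)$ and takes its values in $[c_-,c_+]$. By uniqueness, $\Psi(P_{r-s})=y_{P_r}(s)+\sigma P_r(s)$ for $s\in(0,r]$. Thus $r\mapsto\Psi(P_r)$ solves \eqref{sde} with initial value $\Psi(P_0)$: it is the usual stationary solution (see \cite{H05}). By \eqref{diss},
\begin{equation}\label{forget}
|X_r-\Psi(P_r)|\le e^{-c_-r}|x_0-\Psi(P_0)|\ ;\ \forall r\ge0.
\end{equation}
If $b(x)=-\beta x+b_1(x)$ with $\beta>0$, variation of constants also gives
\begin{equation}\label{duhamel}
y_p(s)=\theta_0\int_s^\infty e^{-\theta_0\beta(v-s)}\big[-\beta\sigma p(v)+b_1(y_p(v)+\sigma p(v))\big]dv.
\end{equation}
Finally, write $p^S:=p\mathbf 1_{(0,S]}$ for $S\ge1$. By \eqref{trace} and \eqref{difference},
\begin{equation}\label{truncation}
\|\cG(p-p^S)\|_V\le C|p|_\circ S^{-1/4}\qquad\text{and}\qquad|\Psi(p)-\Psi(p^S)|\le C|p|_\circ e^{-c_-S/2}.
\end{equation}

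\subsection{Recovering the past from a window}
The map $\sfs(u):=T/\sinh^2u$ sends the half-strip $\Sigma:=\{\operatorname{Re}u>0,\ |\operatorname{Im}u|<\pi/2\}$ conformally onto $\mathbb C\setminus\R_-$. The vertical side of $\Sigma$ corresponds to $(-\infty,-T)$, and $|\sfs'|=2\sfs\sqrt{1+\sfs/T}$ on the real line. Put
\[
w:=\sfs\,(\sfs+T)^{-\frac14}(\sfs+T/2)^{-\frac34}=(1+\sinh^2)^{-\frac14}(1+\tfrac12\sinh^2)^{-\frac34}.
\]
On $\R$, this function is smooth, even and of order $e^{-2|u|}$, with bounded derivatives. We encode a past $p\in\mathcal P$ by the even function
\[
\cZ p(u):=w(u)\,\sfs(u)^{-H}p(\sfs(u))\ ;\ u\in\R^*.
\]
It is integrable, and $\|\cZ p\|_2\le C|p|_\circ$. Let $m(u):=1\wedge u^2$. The function $e^{-c_-\sfs}\sfs^H|\sfs'|/(mw)$ tends to $0$ at $0$ and is $O(e^{-2H|u|})$ at infinity. So, by \eqref{difference} and the Cauchy--Schwarz inequality,
\begin{equation}\label{lipschitz}
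|\Psi(p)-\Psi(\bar p)|\le C\|m\,\cZ(p-\bar p)\|_2\le C|p-\bar p|_\circ.
\end{equation}
Fix a smooth even function $\chi:\R\to[0,1]$, supported in $[-1,1]$, with $\chi(0)=1$. For $\lambda\ge1$, let $\Pi_\lambda$ be the Fourier multiplier of symbol $\chi(./\lambda)$.

\begin{proposition}\label{recover}
For every $\xi\in\R$ and $\lambda\ge1$, there are a linear form $\ell_\xi$ on $C([0,T])$ and a linear map $A_\lambda:C([0,T])\to\mathbb L^2(\R)$ such that $\|\ell_\xi\|\le Ce^{\pi|\xi|/2}$, $\|A_\lambda\|\le Ce^{\pi\lambda/2}$ and
\[
\ell_\xi(\cG p)=\widehat{\cZ p}(\xi),\qquad A_\lambda\cG p=\Pi_\lambda\cZ p\ ;\ \forall p\in\mathcal P.
\]
\end{proposition}
\begin{proof}
Let $\mathsf u:\mathbb C\setminus\R_-\to\Sigma$ be the inverse of $\sfs$. A change of variable gives
\[
\widehat{\cZ p}(\xi)=\int_0^\infty F_\xi(s)s^{-\alpha}p(s)ds
\quad\text{with}\quad
F_\xi(s):=\frac{\sqrt{Ts}\,\cos(\xi\mathsf u(s))}{(s+T)^{3/4}(s+T/2)^{3/4}}.
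\]
The cosine is bounded by $e^{\pi|\xi|/2}$ on $\mathbb C\setminus\R_-$, so \eqref{stieltjes} applies to $F_\xi$. For $t>T$, $\mathsf u(-t+\ii0)$ is purely imaginary and the algebraic factor has argument $\pi(\frac12-\frac34-\frac34)=-\pi$. Hence $F_\xi(-t+\ii0)$ is real, and
\[
F_\xi(s)=\int_0^T\frac{\rho_\xi(t)}{t+s}dt,\qquad
|\rho_\xi(t)|\le\frac{Ce^{\pi|\xi|/2}\,t^{1/2}}{|T-t|^{3/4}|T/2-t|^{3/4}},
\]
where $\rho_\xi(t):=-\pi^{-1}\operatorname{Im}F_\xi(-t+\ii0)$. Since $H<1$, the function $t^{-\alpha}\rho_\xi(t)$ is integrable. Since $H\ne1/2$, we may set
\[
\ell_\xi(y):=\frac\pi{\cos(\pi H)}\int_0^Tt^{-\alpha}\rho_\xi(t)y(t)dt.
\]
Fubini's theorem gives $\ell_\xi(\cG p)=\widehat{\cZ p}(\xi)$. Define $A_\lambda y$ by $\widehat{A_\lambda y}(\xi)=\chi(\xi/\lambda)\ell_\xi(y)$, and conclude with Plancherel's theorem.
\end{proof}

\begin{proposition}\label{no_exact}
There is no stopping time $\tau$ such that $0<\tau<\infty$ a.s. and $(X_{\tau+t})_{t\in[0,T]}$ is a copy.
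\end{proposition}
\begin{proof}
Otherwise $X_\tau=x_0$ and, by \eqref{sde}, $B^\tau$ has the law of $B^0$. The characteristic functional of $V$ does not vanish, so $\cG P_\tau$ has the law of $\cG P_0$ by Proposition \ref{prediction}. Applying $A_\lambda$ and letting $\lambda\to\infty$, we see that $\cZ P_\tau$ has the law of $\cZ P_0$ in $\mathbb L^2(\R)$. By \eqref{lipschitz}, $\Psi(P_\tau)$ has the law of $\Psi(P_0)$. Then \eqref{forget} gives
\[
\E|x_0-\Psi(P_0)|=\E|X_\tau-\Psi(P_\tau)|\le\E\big[e^{-c_-\tau}|x_0-\Psi(P_0)|\big],
\]
so $\Psi(P_0)=x_0$ a.s. The stationary solution is then constant, which forces $B$ to be linear in $t$. This is absurd.
\end{proof}

\section{Two conditions for cutting copies}\label{sec_tools}

\subsection{A necessary condition}
For each $N$, take any cutting rule and any pairwise independent copies, and put
\[
E_N:=\Big\{\max_{i\le N}\|X^i-\widetilde X^i\|_\infty\le N^{-1/2}\Big\}.
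\]
By \eqref{forget},
\begin{equation}\label{pinned}
\mathbf 1_{E_N}\max_{i\le N}|\Psi(P_{\tau_i})|\le1+|x_0|+|x_0-\Psi(P_0)|=O_\PP(1).
\end{equation}
Both lower bounds will contradict \eqref{pinned}. Among $N$ copies, some have a noise with terminal value of order $\sqrt{\log N}$. The next proposition says that the corresponding pasts must resemble a large multiple of
\[
h_*(s):=\E(P_0(s)B_T)=\tfrac12\big(s^{2H}+T^{2H}-(s+T)^{2H}\big).
\]
Note that $h_*\in\mathcal P$, and that $h_*$ is strictly of one sign because $H\ne1/2$.

\begin{proposition}\label{tilt}
For every $\varepsilon\in(0,1/2)$, there is $\delta>0$, not depending on the rules or the copies, with the following property. Let $z=\pm\delta\sqrt{\log N}$, with either sign, and $Q_i:=P_{\tau_i}-zh_*$. There are positive random weights $\varpi_1,\dots,\varpi_N$ such that, on $E_N$,
\begin{align}
\textstyle\sum_i\varpi_i&=1+o_\PP(1),\label{moment0}\\
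\textstyle\sum_i\varpi_i\,\ell(\cG Q_i)&=o_\PP(1),\label{moment1}\\
\textstyle\sum_i\varpi_i\|A\cG Q_i\|_2^2&=\E\|A\cG P_0\|_2^2+o_\PP(1).\label{moment2}
\end{align}
Here $\ell:C([0,T])\to\R$ and $A:C([0,T])\to\mathbb L^2(\R)$ are any deterministic linear maps, depending on $N$, such that $\|\ell\|$ and $\|A\|^2$ are $O(N^{1/2-\varepsilon})$.
\end{proposition}
\begin{proof}
{\bf Step 1 (exponential tilting).} Put $\gamma_1:=\cG h_*$, $\gamma_2:=\E(V(.)V(T))$ and $\gamma:=\gamma_1+\gamma_2$. By Proposition \ref{prediction}, $\gamma=\E(B^0(.)B_T)$. Let $\varphi(y)$ be one of
\[
1,\qquad\ell(y),\qquad\|Ay\|_2^2-\E\|AV\|_2^2,
\]
and define $F(y):=e^{zy(T)-z^2\gamma(T)/2}\varphi(y-z\gamma)$. By the Cameron--Martin formula, $\E F(B^0)=\E\varphi(B^0)$. In the three cases, this equals $1$, $0$ and $\E\|A\cG P_0\|_2^2$. Likewise, for $g\in C([0,T])$,
\[
\overline F(g):=\E F(g+V)=e^{zg(T)-z^2\gamma_1(T)/2}\,\E\varphi(g-z\gamma_1+V).
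\]
Set $g_i:=\cG P_{\tau_i}$ and $\varpi_i:=N^{-1}e^{zg_i(T)-z^2\gamma_1(T)/2}$. Since $V$ is centered, the left-hand sides of \eqref{moment0}--\eqref{moment2} are $N^{-1}\sum_i\overline F(g_i)$. It remains to compare this average with $\E F(B^0)$.

\medskip\noindent
{\bf Step 2 (truncation).} Let $\widetilde B^i$ be the noise associated with $\widetilde X^i$ by \eqref{sde}. The $\widetilde B^i$ are pairwise independent fractional Brownian motions, and $\|B^{\tau_i}-\widetilde B^i\|_\infty\le CN^{-1/2}$ on $E_N$. Take $\rho:=C_0\sqrt{\log N}$, with $C_0$ so large that
\[
E_N':=\big\{\|\widetilde B^i\|_\infty\vee\|V^{\tau_i}\|_\infty\le\rho\text{ for all }i\le N\big\}
\]
has probability tending to $1$. On $E_N\cap E_N'$, for large $N$, $\|B^{\tau_i}\|_\infty\le2\rho$ and $\|g_i\|_\infty\le3\rho$.

Let $M$ be the largest of three numbers: $(\E F(B^0)^2)^{1/2}$, the supremum of $(\E F(g+V)^2)^{1/2}$ over $\|g\|_\infty\le3\rho$, and the Lipschitz constant of $F$ on the ball of radius $2\rho$. For $\delta\le1$,
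\[
M\le C(1+\|\ell\|+\|A\|^2)\,e^{3|z|\rho+Cz^2}(1+|z|+\rho)^3=O\big(N^{1/2-\varepsilon+C\delta}(\log N)^{3/2}\big).
\]
We choose $\delta$ such that $M=o(\sqrt N)$.

\medskip\noindent
{\bf Step 3 (conclusion).} By Proposition \ref{prediction} and since $\tau_{i+1}\ge\tau_i+T$, the variables
\[
\big[F(B^{\tau_i})-\overline F(g_i)\big]\mathbf 1_{\|g_i\|_\infty\le3\rho}
\]
are martingale differences with variances at most $M^2$. So their average is $O_\PP(M/\sqrt N)$. On $E_N\cap E_N'$, the indicators equal $1$ and $|F(B^{\tau_i})-F(\widetilde B^i)|\le CM/\sqrt N$. Finally, by pairwise independence,
\[
\frac1N\sum_{i=1}^NF(\widetilde B^i)=\E F(B^0)+O_\PP(M/\sqrt N).
\]
The three errors tend to $0$.
\end{proof}

\subsection{A sufficient condition}
We first build perturbations of the past which are almost invisible in a window. For $\lambda\ge0$, define $h_\lambda$ by
\[
h_\lambda(\sfs(u)):=\sfs(u)^H\psi(u)\cos(\lambda u)\ ;\ u>0,\qquad\text{where}\quad\psi(u):=u^4e^{-u^2}.
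\]
Then $|h_\lambda|\le h_0$, and $h_0$ is bounded, integrable and belongs to $\mathcal P$. Let $\|.\|_P$ be the Cameron--Martin norm of $P_0$.

\begin{proposition}\label{oscillation}
For $\lambda\ge1$ and $y\in(0,\pi/2)$,
\[
\|h_\lambda\|_P\le C\lambda^\alpha\qquad\text{and}\qquad\|\cG h_\lambda\|_V\le C_ye^{-y\lambda}.
\]
\end{proposition}
\begin{proof}
We have $e^{-Hx}h_\lambda(e^x)=\psi(u(x))\cos(\lambda u(x))$, where $u(x)=\operatorname{arcsinh}(\sqrt Te^{-x/2})$ satisfies $u'=-\frac12\tanh u$. So $u'$ and $u''$ are bounded, and $\psi(u),\psi'(u),\psi''(u)$ are square integrable in $x$. The norm of $e^{-Hx}h_\lambda(e^x)$ is therefore at most $C$ in $\mathbb H^0$ and $C\lambda^2$ in $\mathbb H^2$. Interpolation and Proposition \ref{lamperti} give the first bound.

Next, $\sfs^{-3/2}|\sfs'|=2T^{-1/2}\cosh$. Thus, for $t\in(0,T]$,
\[
\int_0^\infty(t+s)^{-\alpha-1}h_\lambda(s)ds=\frac1{\sqrt T}\int_\R\frac{\psi(u)\cosh(u)\,e^{\ii\lambda u}}{\big(1-\frac tT+\frac tT\cosh^2u\big)^{\alpha+1}}du.
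\]
If $|\operatorname{Im}u|\le y$, then $|\arg\cosh u|\le y$ and $|\cosh u|\ge\cos y$. So every convex combination of $1$ and $\cosh^2u$ avoids $\R_-$ and has modulus at least $\cos^3y$. Moving the integration line to $\operatorname{Im}u=y$ and using \eqref{trace} gives the second bound.
\end{proof}

By \eqref{lipschitz} and the sub-Gaussian tail of $|P_0|_\circ$, there is a constant $\mathfrak m$ such that, for $N\ge2$,
\begin{equation}\label{def_m}
\PP\Big(|x_0|+\sup_{p\in\mathcal P}|\Psi(P_0+p)-\Psi(p)|\le\mathfrak m\sqrt{\log N}\Big)\ge1-N^{-2}.
\end{equation}

\begin{proposition}\label{construction}
Let $\lambda\ge1$ and $z\ge1$ depend on $N$. Assume that
\begin{enumerate}
\item[(i)] $\sqrt Nze^{-y\lambda}\to0$ for some $y\in(0,\pi/2)$;
\item[(ii)] for large $N$, the map $\zeta\mapsto\Psi(\zeta h_\lambda)$ takes both values $\pm\mathfrak m\sqrt{\log N}$ on $[-z,z]$.
\end{enumerate}
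Then $\mathfrak p_N(L)\to1$ for $L=\exp(C(z^2\lambda^{2H+1}+\log N))$. The copies can be taken mutually independent. The rule only uses $X$, the parameters of the model and independent uniform variables.
\end{proposition}
\begin{proof}
The rule is a rejection sampler applied to distant blocks of the noise.

\medskip\noindent
{\bf Step 1 (target law of the past).} By (ii), \eqref{def_m} and continuity, the equation $\Psi(P_0+\zeta h_\lambda)=x_0$ has a root in $[-z,z]$ with probability at least $1-N^{-2}$. Let $\zeta$ be the smallest one, or $0$ if there is none. Let $\upsilon$ be independent of $W$ and uniform on $[0,\eta]$, where $\eta:=N^{-a-1}$, and put
\[
P^*:=P_0+(\zeta+\upsilon)h_\lambda.
\]
For every measurable set $\mathcal A$, the Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\PP(P^*\in\mathcal A)\le\frac1\eta\int_{-2z}^{2z}\PP(P_0+xh_\lambda\in\mathcal A)dx\le D\,\PP(P_0\in\mathcal A)^{1/2},
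\qquad D:=\frac{4z}\eta e^{2z^2\|h_\lambda\|_P^2}.
\]
Set $K:=D^2N^4$ and $S:=(KN^2)^4$. Let $\mu$ and $\mu^*$ be the laws of $P_0^S$ and $(P^*)^S$. The last display shows that $q:=d\mu^*/d\mu$ exists and that $\mu^*(q>K)\le DK^{-1/2}=N^{-2}$. When a root exists, $|\Psi(P^*)-x_0|\le C\eta$. So, by \eqref{truncation}, the set
\[
G:=\{p:q(p)\le K,\ |\Psi(p)-x_0|\le N^{-a}/2\}
\]
satisfies $\mu^*(G)\ge1-3N^{-2}$ for large $N$.

\medskip\noindent
{\bf Step 2 (distant blocks).} Put
\[
n:=\lceil4KN\rceil,\qquad R:=2(S+T)(nN)^{1/(1-H)},\qquad r_j:=jR,\qquad Y_j:=(P_{r_j}^S,B^{r_j}).
\]
We claim that $(Y_1,\dots,Y_n)$ is within $C/N$, in total variation, of $n$ independent variables distributed as $(P_0^S,B^0)$.

Fix $j\ge1$, and let $t_0:=r_{j-1}+T$ and $t_1:=r_j-S$. Then $t_1-t_0\ge R/2$. The block $Y_j$ is a function of $B_{t_1+t}-B_{t_1}$, $t\in[0,S+T]$. Split the Wiener integral defining this process over $(-\infty,t_0]$, $[t_0,t_1]$ and $[t_1,\infty)$. The three terms are independent, and the last one is distributed as $V$ on $[0,S+T]$. The first one, $\phi$, is smooth and $\mathcal F_{t_0}$-measurable, with
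\[
\phi(0)=0,\qquad\E\phi'(t)^2\le CR^{2H-2},\qquad\E\phi''(t)^2\le CR^{2H-4}.
\]
By Taylor's formula and the Beta integral, $\phi(t)=\mathfrak c_H\int_0^t(t-v)^{\alpha-1}k(v)dv$ with
\[
k(t)=\frac1{\mathfrak c_H\Gamma(\alpha)\Gamma(2-\alpha)}\left(\phi'(0)t^{1-\alpha}+\int_0^t(t-v)^{1-\alpha}\phi''(v)dv\right).
\]
Since $\alpha<3/2$,
\[
\E\int_0^{S+T}k(t)^2dt\le C\left(\frac{S+T}R\right)^{2-2H}\le\frac C{(nN)^2}.
\]
By \eqref{shift}, the conditional law of $Y_j$ given $\mathcal F_{t_0}$ is at expected distance at most $C/(nN)$ from the deterministic law obtained by deleting $\phi$. By convexity, so is the law of $Y_j$. The previous blocks are $\mathcal F_{t_0}$-measurable, and summing over $j$ proves the claim.

\medskip\noindent
{\bf Step 3 (the rule and its noises).} Using independent uniform variables, accept $r_j$, $1\le j\le n$, with probability $K^{-1}(q\mathbf 1_G)(P_{r_j}^S)$. Given the parameters, $P_{r_j}^S$ is a function of $X_{|[0,r_j]}$. Let $\tau_i$ be the $i$-th accepted time, or $r_{n+i}$ if fewer than $i$ times are accepted. This is a cutting rule, and by Proposition \ref{oscillation},
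\[
\log\tau_N\le\log((n+N)R)\le C\log K\le C(z^2\lambda^{2H+1}+\log N).
\]

By Step 2, we may compute the law of $(B^{\tau_i})_{i\le N}$ as if the blocks were independent. The number of accepted times is then binomial with mean $n\mu^*(G)/K\ge2N$, so it is at least $N$ with probability tending to $1$. Given the accepted indices, the accepted noises are independent. Their common law $\nu$ is that of $\cG P_0+V$ under $\bar q(P_0^S)d\PP$, where $\bar q:=q\mathbf 1_G/\mu^*(G)\le2K$. Under this measure, $V$ keeps its law and remains independent of $P_0$.

We change $\nu$ three times, and bound the cost in total variation by \eqref{shift} and \eqref{truncation}:
\begin{itemize}
\item replacing $P_0$ by $P_0^S$ costs at most $CKS^{-1/4}$;
\item replacing the law $\bar q\,d\mu$ of $P_0^S$ by $\mu^*$ costs at most $3N^{-2}$;
\item replacing $(P^*)^S$ by $P^*$ costs at most $CzS^{-1/4}$.
\end{itemize}
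Hence $\nu$ is within $CN^{-2}$ of the law $\nu^*$ of $\cG P_0+(\zeta+\upsilon)\cG h_\lambda+V$ under $\PP$. Let $\nu_0$ be the law of $B^0=\cG P_0+V$. Conditioning on $(P_0,\upsilon)$ and using \eqref{shift} and convexity, we get $\mathrm{KL}(\nu^*,\nu_0)\le2z^2\|\cG h_\lambda\|_V^2$. By Pinsker's inequality, Proposition \ref{oscillation} and (i),
\[
d_{\rm TV}(\nu^{\otimes N},\nu_0^{\otimes N})\le\frac CN+\sqrt Nz\|\cG h_\lambda\|_V\longrightarrow0.
\]
So there are independent fractional Brownian motions $\widetilde B^i$ such that $B^{\tau_i}=\widetilde B^i$ for all $i\le N$, with probability tending to $1$.

\medskip\noindent
{\bf Step 4 (starting points).} If $r_j$ is accepted, then by \eqref{forget}, \eqref{truncation} and the definition of $G$,
\[
|X_{r_j}-x_0|\le\tfrac12N^{-a}+e^{-c_-R}|x_0-\Psi(P_0)|+Ce^{-c_-S/2}\sum_{l=1}^n|P_{r_l}|_\circ.
\]
Since $N\le n\le S\le R$, the last two terms have expectation $o(N^{-a})$. Let $\widetilde X^i$ be the solution started at $x_0$ and driven by $\widetilde B^i$. By \eqref{diss}, the distance between two solutions with the same noise does not increase. Thus $\max_i\|X^i-\widetilde X^i\|_\infty\le N^{-a}$ with probability tending to $1$.
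\end{proof}

\begin{remark}
The argument of Step 2, with $S=1$ and $n=N$, gives $N$ almost independent noises on a path of polynomial length. So the dependence between distant windows is not what makes $L_N$ large. The cost comes from the common starting point.
\end{remark}

\section{Case of a general dissipative drift}\label{sec_general}

\subsection{The lower bound}
First, we bound the high frequencies of all the pasts available before time $L$.

\begin{proposition}\label{high}
For $\lambda\ge1$ and $L\ge2$, with probability at least $1-2/L$,
\[
\sup_{r\le L}\|m\,(I-\Pi_\lambda)\cZ P_r\|_2\le C\big(1+\lambda^{-\alpha}\sqrt{\log L}\big).
\]
\end{proposition}
\begin{proof}
Put $x:=\log\sfs$ and $J\phi:=w\cdot(\phi\circ x)$, so that $\cZ P_0=JU$. We have $|x'|=2|\coth|\ge2$ and $|x'|^2+|x''|\le C/m$. Hence, with derivatives taken on $\R^*$,
\[
\|J\phi\|_2\le C\|\phi\|_2\qquad\text{and}\qquad\|m\,(J\phi)''\|_2\le C\|\phi\|_{\mathbb H^2}.
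\]
Let $f=J\phi$ and $\Delta_vf(u):=f(u+v)+f(u-v)-2f(u)$. If $|u|\le2|v|$, then $m(u)\le4v^2$. If $|u|>2|v|$, Taylor's formula gives
\[
m(u)|\Delta_vf(u)|\le4v^2\int_{-1}^1|mf''|(u+tv)dt.
\]
Therefore $\|m\Delta_vf\|_2\le Cv^2\|\phi\|_{\mathbb H^2}$. Let $\check\chi$ be the inverse Fourier transform of $\chi$. It is an even Schwartz function of integral $1$, so
\[
(I-\Pi_\lambda)f=-\frac12\int_\R\check\chi(v)\Delta_{v/\lambda}f\,dv.
\]
Thus the operator $m(I-\Pi_\lambda)J$, with values in $\mathbb L^2(\R)$, has norm at most $C\lambda^{-2}$ on $\mathbb H^2$ and at most $C$ on $\mathbb H^0$. By interpolation, its norm on $\mathbb H^\alpha$ is at most $C\lambda^{-\alpha}$.

By Proposition \ref{lamperti} and stationarity, the Gaussian variables
\[
\langle g,m(I-\Pi_\lambda)\cZ P_r\rangle\ ;\ \|g\|_2\le1,\ r\in[0,1],
\]
have variances at most $C\lambda^{-2\alpha}$. Their supremum has mean at most $C\E\sup_{r\le1}|P_r|_\circ\le C$. The Borell--TIS inequality gives the stated bound on $[0,1]$ with probability at least $1-L^{-2}$. Conclude by a union bound over $\lceil L\rceil$ unit intervals.
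\end{proof}

\begin{theorem}\label{general_lower}
Under \eqref{diss}, there is $\mathfrak c>0$ such that
\[
\mathfrak p_N\big(\exp(\mathfrak c(\log N)^{2H+2})\big)\xrightarrow[N\to\infty]{}0.
\]
\end{theorem}
\begin{proof}
Let $L:=\exp(\mathfrak c(\log N)^{2H+2})$. It suffices to show that $\Omega_N:=E_N\cap\{\tau_N\le L\}$ has probability tending to $0$ for every sequence of rules and copies. Take $\lambda:=\log(N)/(4\pi)$, so that $\|A_\lambda\|^2\le CN^{1/4}$. Apply Proposition \ref{tilt} with $\varepsilon=1/4$, $A=A_\lambda$ and $z=\delta\sqrt{\log N}$. All the statements below hold on $\Omega_N$, outside an event of probability $o(1)$.

Since $\E\|A_\lambda\cG P_0\|_2^2\le\E\|\cZ P_0\|_2^2<\infty$, Equalities \eqref{moment0} and \eqref{moment2} provide an index $i$ such that $\|\Pi_\lambda\cZ Q_i\|_2\le C$. Moreover, $\|(I-\Pi_\lambda)\cZ h_*\|_2\to0$. By \eqref{lipschitz} and Proposition \ref{high},
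\[
|\Psi(P_{\tau_i})-\Psi(zh_*)|\le C\|m\,\cZ Q_i\|_2\le C\big(1+\lambda^{-\alpha}\sqrt{\log L}\big)+o(z)\le\big(C\delta^{-1}\sqrt{\mathfrak c}+o(1)\big)z.
\]
On the other hand, $h_*$ has constant sign, so \eqref{difference} gives
\[
|\Psi(zh_*)-\Psi(0)|\ge\mathfrak c_1z\quad\text{with}\quad\mathfrak c_1:=|\sigma|c_-\int_0^\infty e^{-c_+s}|h_*(s)|ds>0.
\]
For $\mathfrak c$ small enough and $N$ large, we obtain $|\Psi(P_{\tau_i})|\ge\mathfrak c_1z/2$. Since $z\to\infty$, \eqref{pinned} implies $\PP(\Omega_N)\to0$.
\end{proof}

\subsection{A drift attaining the lower bound}
A nonlinear drift can turn a fast oscillation of the past into a displacement of comparable size. In the following example, the sign of the displacement can be selected through the amplitude.

\begin{theorem}\label{general_upper}
Consider
\[
b(x)=-x+\epsilon\sqrt{1+x^2}\,\sin\big(\epsilon\log\sqrt{1+x^2}\big).
\]
If $\epsilon>0$ is small enough, depending only on $(H,T,\theta_0)$, then \eqref{diss} holds and there is $C>0$ such that
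\[
\mathfrak p_N\big(\exp(C(\log N)^{2H+2})\big)\xrightarrow[N\to\infty]{}1.
\]
\end{theorem}
\begin{proof}
Let $\epsilon\le1/4$. The function $g(x):=x\sin(\epsilon\log x)$ is $2$-Lipschitz on $\R_+$, and $b(x)=-x+b_1(x)$ with $b_1(x)=\epsilon g(\sqrt{1+x^2})$. So $-3/2\le b'\le-1/2$.

The functions $v\mapsto\mathbf 1_{v>s}e^{-\theta_0(v-s)}h_0(v)$, $s\ge0$, form a relatively compact subset of $\mathbb L^1(\R_+)$. We apply the Riemann--Lebesgue lemma in the variable $u$, together with $|\cos|\ge\cos^2$. For $\lambda$ large enough, depending on $\epsilon$, this gives
\[
\sup_{s\ge0}\left|\theta_0\int_s^\infty e^{-\theta_0(v-s)}h_\lambda(v)dv\right|\le\epsilon^2
\qquad\text{and}\qquad
I_\lambda:=\theta_0\int_0^\infty e^{-\theta_0v}|h_\lambda(v)|dv\ge\frac{I_0}3.
\]
Take $M\ge1/\epsilon$ and $p=Mh_\lambda/\sigma$. Below, the constants in $O(.)$ only depend on $\sup h_0$. The function $y_p$ is bounded, and \eqref{duhamel} with $\beta=1$ gives
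\[
\sup|y_p|\le\epsilon^2M+\epsilon\big(1+\sup|y_p|+M\sup h_0\big).
\]
So $y_p=O(\epsilon M)$. Since $g$ is $2$-Lipschitz and $|h_\lambda|\log|h_\lambda|=O(1)$,
\[
b_1(y_p+Mh_\lambda)=\epsilon g(M|h_\lambda|)+O(\epsilon^2M)=\epsilon M|h_\lambda|\sin(\epsilon\log M)+O(\epsilon^2M).
\]
Using \eqref{duhamel} again,
\[
\Psi(Mh_\lambda/\sigma)=\epsilon M\big[I_\lambda\sin(\epsilon\log M)+O(\epsilon)\big].
\]
Fix $\epsilon$ so small that the last error term is at most $I_0/6$ in absolute value. For every $M_0\ge1/\epsilon$, the sine takes both values $\pm1$ on $[M_0,e^{2\pi/\epsilon}M_0]$. So $\Psi(Mh_\lambda/\sigma)$ takes both values $\pm\epsilon M_0I_0/6$ on this interval.

Hence condition (ii) of Proposition \ref{construction} holds with $\lambda=\log N$ and $z=C\sqrt{\log N}$. Condition (i) holds with $y=1$, and $z^2\lambda^{2H+1}=C(\log N)^{2H+2}$.
\end{proof}

\section{Case of a nearly linear drift}\label{sec_linear}
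In this section, $b(x)=-\beta x+b_1(x)$ with $\beta>0$, and
\[
\Psi_\beta(p):=-\sigma\theta_0\beta\int_0^\infty e^{-\theta_0\beta s}p(s)ds,\qquad
\omega:=\theta_0\beta T,\qquad\kappa:=\frac34(2\omega)^{1/3}.
\]
Then $\Lambda_N=2\kappa(\log(N)/\pi)^{2/3}$ in \eqref{main_formula}. By \eqref{duhamel},
\begin{equation}\label{comparison}
\beta^{-1}\inf b_1\le\Psi(p)-\Psi_\beta(p)\le\beta^{-1}\sup b_1\ ;\ \forall p\in\mathcal P.
\end{equation}
Near $u=0$, the weight $e^{-\theta_0\beta\sfs(u)}$ is equivalent to $e^{\omega/3}e^{-\omega/u^2}$. This singularity determines the response of $\Psi_\beta$ to high frequencies, through the following saddle-point estimate.

\begin{proposition}\label{saddle}
Let $F$ be analytic on $\Sigma$. Assume that $F(u)\sim c_0u^je^{-\omega/u^2}$ as $u\to0$, with $c_0\ne0$ and $j\in\R$. Assume also that $F$ decays exponentially as $\operatorname{Re}u\to\infty$, uniformly for $|\operatorname{Im}u|\le1$. Then there is $c_1\in\mathbb C^*$ such that
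\[
\int_0^\infty F(u)e^{\ii\lambda u}du\sim c_1\lambda^{-\frac{j+2}3}\exp\big(-\kappa(1-\ii\sqrt3)\lambda^{2/3}\big)\quad\text{as }\lambda\to\infty.
\]
\end{proposition}
\begin{proof}
In the sector $0\le\arg u\le\pi/6$, $F$ tends to $0$ at $0$. So we may integrate along the segment $[0,2e^{\ii\pi/6}]$ and then along the half-line $\operatorname{Im}u=1$. The half-line contributes $O(e^{-\lambda})$. On the segment, put $u=\rho e^{\ii\pi/6}v$ with $\rho:=(2\omega/\lambda)^{1/3}$. Then
\[
-\frac\omega{u^2}+\ii\lambda u=-\lambda\rho\,e^{-\ii\pi/3}\left(v+\frac1{2v^2}\right).
\]
The function $v+1/(2v^2)$ is convex on $(0,\infty)$, with a nondegenerate minimum $3/2$ at $v=1$. Moreover, $\operatorname{Re}e^{-\ii\pi/3}>0$, and $F(u)u^{-j}e^{\omega/u^2}$ is bounded on the segment with limit $c_0$ at $0$. By Laplace's method, the integral is equivalent to a nonzero constant times
\[
\rho^{j+1}(\lambda\rho)^{-1/2}\exp\big(-\tfrac32\lambda\rho\,e^{-\ii\pi/3}\big).
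\]
This is the stated formula.
\end{proof}

\begin{theorem}\label{linear}
Assume \eqref{diss}, and let $\epsilon\in(0,1)$.
\begin{enumerate}
\item If $b_1$ is bounded from above or from below, then $\mathfrak p_N(\exp\exp((1-\epsilon)\Lambda_N))\to0$.
\item If $b_1$ is bounded, then $\mathfrak p_N(\exp\exp((1+\epsilon)\Lambda_N))\to1$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Step 1 (lower bound).} Let $L:=\exp\exp((1-\epsilon)\Lambda_N)$. For an arbitrary sequence of rules and copies, put $\Omega_N:=E_N\cap\{\tau_N\le L\}$. We have
\[
\Psi_\beta(p)=\int_\R f(u)\cZ p(u)du\quad\text{with}\quad f:=-\frac{\sigma\theta_0\beta}2\cdot\frac{e^{-\theta_0\beta\sfs}\sfs^H|\sfs'|}w.
\]
The function $f$ is real and even. Its restriction to $(0,\infty)$ extends analytically to $\Sigma$, is $O(e^{-2H\operatorname{Re}u})$ at infinity, and satisfies the assumptions of Proposition \ref{saddle} with $j=-2H-3$. So $|\widehat f(\xi)|\le\exp(-(\kappa+o(1))|\xi|^{2/3})$. Take
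\[
\lambda:=\frac{1-\epsilon}\pi\log N\qquad\text{and}\qquad\ell:=\frac1{2\pi}\int_{-\lambda}^\lambda\widehat f(\xi)\ell_\xi\,d\xi.
\]
By Proposition \ref{recover} and Plancherel's theorem, $\|\ell\|\le CN^{(1-\epsilon)/2}$ and
\[
|\Psi_\beta(p)-\ell(\cG p)|\le\exp\big(-(\kappa+o(1))\lambda^{2/3}\big)|p|_\circ\ ;\ \forall p\in\mathcal P.
\]
Apply Proposition \ref{tilt} with $\varepsilon=\epsilon/2$. On $\Omega_N$, \eqref{sup_past} gives $\max_i|Q_i|_\circ=O_\PP(e^{(1-\epsilon)\Lambda_N/2})$. Since $\kappa\lambda^{2/3}=(1-\epsilon)^{2/3}\Lambda_N/2$ and $(1-\epsilon)^{2/3}>1-\epsilon$,
\[
\max_{i\le N}|\Psi_\beta(Q_i)-\ell(\cG Q_i)|=o_\PP(1)\quad\text{on }\Omega_N.
\]
By \eqref{moment0} and \eqref{moment1}, it follows that
\[
\frac{\sum_i\varpi_i\Psi_\beta(P_{\tau_i})}{\sum_i\varpi_i}=z\Psi_\beta(h_*)+o_\PP(1)\quad\text{on }\Omega_N.
\]
Here $\Psi_\beta(h_*)\ne0$ because $h_*$ has constant sign. Suppose that $b_1$ is bounded from below. By \eqref{comparison} and \eqref{pinned}, the left-hand side is at most $O_\PP(1)$ on $\Omega_N$. Choosing the sign of $z$ so that $z\Psi_\beta(h_*)\to+\infty$, we get $\PP(\Omega_N)\to0$. If $b_1$ is bounded from above, choose the opposite sign.

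\medskip\noindent
{\bf Step 2 (upper bound).} We have
\[
\Psi_\beta(h_\lambda)=\operatorname{Re}\int_0^\infty F(u)e^{\ii\lambda u}du\quad\text{with}\quad F:=\sigma\theta_0\beta\,e^{-\theta_0\beta\sfs}\sfs^H\sfs'\psi,
\]
and Proposition \ref{saddle} applies with $j=1-2H$. The values of $\lambda$ for which $\arg c_1+\sqrt3\kappa\lambda^{2/3}\in\pi\mathbb Z$ have gaps $O(\lambda^{1/3})$. Among them, choose $\lambda\sim(1+\epsilon)\log(N)/\pi$. Then
\[
|\Psi_\beta(h_\lambda)|=\exp\big(-(\kappa+o(1))\lambda^{2/3}\big).
\]
By \eqref{comparison}, condition (ii) of Proposition \ref{construction} holds with
\[
z:=\frac{2\mathfrak m\sqrt{\log N}}{|\Psi_\beta(h_\lambda)|}=\exp\big((\kappa+o(1))\lambda^{2/3}\big)=N^{o(1)}.
\]
Condition (i) holds for any $y<\pi/2$ such that $(1+\epsilon)y>\pi/2$. So $\mathfrak p_N(L)\to1$ for a length $L$ satisfying
\[
\log\log L=(2\kappa+o(1))\lambda^{2/3}=\big((1+\epsilon)^{2/3}+o(1)\big)\Lambda_N.
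\]
This is less than $(1+\epsilon)\Lambda_N$ for large $N$.
\end{proof}

\begin{remark}
If $b$ is convex or concave, Theorem \ref{linear}.(1) applies with $\beta=-b'(0)$. On the other hand, the derivative of the drift in Theorem \ref{general_upper} is uniformly within $2\epsilon$ of $-1$. So a perturbation of the Ornstein--Uhlenbeck drift with arbitrarily small Lipschitz constant can turn the length \eqref{main_formula} into a quasi-polynomial one.
\end{remark}

Finally, we return to the dependent copies of \cite{M23}.

\begin{corollary}\label{dependent}
Assume \eqref{diss}. Let $\widetilde X^1,\dots,\widetilde X^N$ be copies with an arbitrary dependence set $\mathcal R_N$, let $\mathfrak r_N$ be given by \eqref{rate}, and put $n:=\lceil1/\mathfrak r_N\rceil$. Suppose that $L\ge16$ and that some cutting rule satisfies
\[
\PP\Big(\tau_N\le L,\ \max_{i\le N}\|X^i-\widetilde X^i\|_\infty\le n^{-1/2}\Big)\ge\frac12.
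\]
Then
\[
\mathfrak r_N\ge\exp\big(-C(\log L)^{\frac1{2H+2}}\big).
\]
If moreover $b(x)+\beta x$ is bounded on one side for some $\beta>0$, then
\[
\mathfrak r_N\ge\exp\big(-C(\log\log L)^{3/2}\big).
\]
\end{corollary}
\begin{proof}
The graph of dependent pairs has average degree $|\mathcal R_N|/N$. By Tur\'an's theorem, it has an independent set of size at least $N/(1+|\mathcal R_N|/N)$, hence one of size $n$. Keeping only these windows gives $\mathfrak p_n(L)\ge1/2$ for $a=1/2$. By Theorem \ref{general_lower}, either $n\le C$ or $\log L\ge\mathfrak c(\log n)^{2H+2}$. Since $\mathfrak r_N\ge1/n$, the first bound follows. The second one follows in the same way from Theorem \ref{linear}.(1).
\end{proof}

\section{Conclusion and perspectives}
Under \eqref{diss}, the reduction of one long path to copies in \cite{M23} has a polynomial cost only for $H=1/2$. For every other Hurst index:
\begin{enumerate}
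\item an exact copy cannot be cut at a positive stopping time;
\item the smallest possible order of $\log L_N$ over all drifts is $(\log N)^{2H+2}$;
\item for a linear drift with a bounded perturbation, $\log\log L_N$ is given by \eqref{main_formula}.
\end{enumerate}
The lower bounds hold for every tolerance up to $N^{-1/2}$, including $0$. The rules of Proposition \ref{construction} use $\theta_0$. With probability tending to $1$ they match the noises exactly, but they match the starting points only up to a prescribed power of $1/N$. We have not shown that the same lengths suffice without knowing $\theta_0$, or with tolerance $0$. Two further questions remain open: the order of $L_N$ for a convex drift with distinct slopes at $\pm\infty$, and the cost of rules which may inspect a window before selecting it.

\end{document}
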